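# A Painlevé VI speed limit for the momenta of fermions in single-well traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which trap lets the fastest of $N$ non-interacting fermions exceed the Fermi momentum $p_e$ by the most, in one dimension and at zero temperature. We prove that, as $N\to\infty$, the hard box stochastically maximizes $p_{\max}/p_e$ among convex traps. The same holds among all single-well traps whose momentum edge is narrow compared with $p_e$. The extremal distribution function is the square of a Painlevé VI tau function. Within this class it is reached if and only if both walls become thin on the scale of the Fermi wavelength, which for $V(x)=gx^{2n}$ means $n/N\to\infty$. In the box, the probability that $p_{\max}\le p_e$ is $N^{-1/18+o(1)}$, and the probability that all $|p_i|\le p_e$ is $N^{-1/8+o(1)}$.

---

A classical particle of energy at most $\mu$ in a potential $V\ge0$ cannot have a momentum larger than $p_e=\sqrt{2m\mu}$. In the ground state of a trapped Fermi gas, a few particles can break this limit. They lead the cloud in a time of flight experiment, and the foremost one carries the largest momentum $p_{\max}$.

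In a harmonic trap $p_{\max}$ follows the Tracy–Widom law [1,2]. For $V(x)=gx^{2n}$, Le Doussal, Majumdar and Schehr [3] found a different law for each $n$, tied to the Painlevé II hierarchy. It describes a window of width $p_N=\hbar(mg/\hbar p_e)^{1/(2n+1)}$ around $p_e$. The link with the hierarchy has since been proved for all $n$ [4] and extended to finite temperature [5], and the same laws occur for random partitions [6]. For the hard box, De Bruyne et al. [7] computed the momentum kernel and found a $1/p^4$ tail of the density. Luck and Krapivsky [8] found that on average $\pi^{-2}\ln N$ fermions in the box have $|p|>p_e$. To our knowledge the law of $p_{\max}$ in the box has not been determined, and no inequality comparing different traps is known.

It is observed in [3] that $p_N$ grows with $n$. This raises an extremal question: *how fast can the fastest fermion be made by shaping the trap?* A hard wall is an obvious candidate. But a monotone wall can also be a staircase, with steps placed so that their contributions to a given momentum interfere constructively.

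Here we show that, for large $N$ and a narrow edge, no such design beats the box. We identify the traps that match it and compute the extremal law.

We begin with the setting. A *single-well trap* is a continuous $V\ge0$ on $\mathbb R$ that vanishes at some $x_*$, is monotone on each side of $x_*$, and tends to infinity at $\pm\infty$. We include the hard box as well. The fermions fill the $N$ lowest levels of $H=p^2/2m+V$, the highest of which is $\mu$. The trap may depend on $N$. Define
$$
\ell(v)=\frac{p_e}{\hbar}\,\mathrm{length}\{x:V(x)\le v\mu\},\qquad \varepsilon=\min\{v>0:\ v\,\ell(v)\ge1\}. \tag{1}
$$
For $V=gx^{2n}$, $\varepsilon$ equals $p_N/p_e$ up to a factor of at most 2. Our standing assumption is that $\varepsilon\to0$ as $N\to\infty$, which extends the condition $p_N\ll p_e$ of [3]. It holds automatically for convex traps, where $\varepsilon=O(N^{-1/2})$.

We study the probabilities
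$$
P_1(\lambda)=\mathrm{Prob}(p_{\max}\le\lambda p_e),\qquad P_2(\lambda)=\mathrm{Prob}(\max_i|p_i|\le\lambda p_e).
$$
For $\lambda>1$ and $\gamma\in\{1,2\}$, we compare $P_\gamma$ with the Fredholm determinant
$$
\mathcal T_\gamma(\lambda)=\mathrm{Det}[I-\gamma A_\lambda^*A_\lambda],\qquad A_\lambda(p,k)=\frac{k}{\pi(p^2-k^2)}, \tag{2}
$$
where $A_\lambda$ maps $L^2(0,1)$ to $L^2(\lambda,\infty)$. There are four results.

**(I) The speed limit.** Take any sequence of single-well traps with $\varepsilon\to0$. Let $\lambda=1+\delta$, where $\delta$ may depend on $N$, stays bounded, and satisfies $\delta/\varepsilon\to\infty$. Then
$$
P_\gamma(\lambda)\ \ge\ \mathcal T_\gamma(\lambda)^{2+o(1)}. \tag{3}
$$

**(II) The extremal traps.** Assume $\varepsilon\to0$ and fix $\lambda>1$. Then $P_\gamma(\lambda)\to\mathcal T_\gamma(\lambda)^2$ if and only if
$$
\ell(v')-\ell(v)\to0\quad\text{for all fixed }0<v<v'. \tag{4}
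$$
The box satisfies (4). The trap $gx^{2n}$ satisfies it if and only if $n/N\to\infty$. In particular,
$$
\lim_{N\to\infty}\ \inf_{V\ \mathrm{convex}}\ \mathrm{Prob}(p_{\max}\le\lambda p_e)=\mathcal T_1(\lambda)^2 . \tag{5}
$$

**(III) The extremal law.** Put $t=\lambda^{-2}$ and $h(t)=t(t-1)\frac{d}{dt}\ln\mathcal T_\gamma-\frac t{16}$. Then
$$
h'\,[t(1-t)h'']^2+\Big[2h'(th'-h)-h'^2+\tfrac1{256}\Big]^2=\Big(h'+\tfrac1{16}\Big)^4 . \tag{6}
$$
This is the sigma form of Painlevé VI [9], with parameters $(\frac14,\frac14,\frac14,-\frac14)$. The two tails are
$$
\begin{aligned}
\mathcal T_\gamma(\lambda)&=1-\frac{\gamma}{9\pi^2\lambda^3}+O(\lambda^{-5}), &&\lambda\to\infty,\\
\mathcal T_\gamma(\lambda)&=(\lambda-1)^{\pi^{-2}\arcsin^2(\sqrt\gamma/2)+o(1)}, &&\lambda\to1.
\end{aligned} \tag{7}
$$
Thus, under the assumptions of (II) and condition (4), $p_{\max}/p_e$ converges in law to a variable on $(1,\infty)$ with distribution function $\mathcal T_1^2$.

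**(IV) The threshold exponents.** If $\delta\to0$ and $\delta/\varepsilon\to\infty$, then (3) and (7) give
$$
P_1(1+\delta)\ge\delta^{1/18+o(1)},\qquad P_2(1+\delta)\ge\delta^{1/8+o(1)}. \tag{8}
$$
Both are equalities whenever the walls have integrable tails, meaning that
$$
\ell(1)-\ell(v)\le\varphi(v),\qquad 0<v\le1, \tag{9}
$$
for a nonincreasing integrable $\varphi$ independent of $N$. This covers $gx^{2n}$ with $n\ge cN$, for any $c>0$. In the box one can also reach $\delta=0$:
$$
P_1(1)=N^{-1/18+o(1)},\qquad P_2(1)=N^{-1/8+o(1)}. \tag{10}
$$
Since $\frac18\ne\frac2{18}$, the edges at $+p_e$ and $-p_e$ are not independent. The square in (3) comes instead from the two walls.

The proof starts from an exact inequality for one particle. In units $\hbar=2m=1$, consider an eigenfunction of energy $E$ at a momentum with $p^2>E$. Its Fourier transform is a sum of two amplitudes, one from each wall. Each has modulus at most
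$$
\sqrt{\frac{Q}{2\pi}}\ \frac1{p^2-E},
$$
where $Q$ is the force that the state exerts on a wall. A hard wall gives equality. When $\varepsilon\to0$, the sum of $Q$ over a band of levels is the free gas pressure of that band, whatever the shape of the wall. We then show that the two walls decouple. Finally, $-\ln\mathrm{Det}$ is a series of traces with positive coefficients, so the bound on amplitudes becomes a bound on probabilities.

Several tools are borrowed. The monotone energy function in Section B is the classical one of Sonin [10]. The derivation of (6) follows the method of Tracy and Widom [11]. Cauchy-type kernels are known to give isomonodromic tau functions, including those of Painlevé VI [12], and Dornic found Painlevé VI for the closely related sech kernel [13]. Exponents of the form $\pi^{-2}\arcsin^2$ are familiar from the orthogonality catastrophe [14].

To summarize, the Painlevé II laws of [3] belong to a class of traps whose extreme member is the box, governed by Painlevé VI. The comparison (3) is asymptotic and applies outside the edge window, $\delta\gg\varepsilon$. We have not proved a bound at $\delta=0$ for general traps, nor found the prefactors in (10). Both remain open.

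**References**

[1] C. A. Tracy, H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[2] D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, arXiv:1810.12583.

[3] P. Le Doussal, S. N. Majumdar, G. Schehr, Phys. Rev. Lett. **121**, 030603 (2018), arXiv:1802.06436.

[4] M. Cafasso, T. Claeys, M. Girotti, arXiv:1902.05595.

[5] T. Bothner, M. Cafasso, S. Tarricone, arXiv:2101.03557.

[6] D. Betea, J. Bouttier, H. Walsh, arXiv:2307.05303; T. Kimura, A. Zahabi, arXiv:2012.06424.

[7] B. De Bruyne, D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, arXiv:2104.05068.

[8] J. M. Luck, P. L. Krapivsky, arXiv:2607.18007.

[9] M. Jimbo, T. Miwa, Physica D **2**, 407 (1981).

[10] G. Szegő, *Orthogonal Polynomials*, §7.31.

[11] C. A. Tracy, H. Widom, Commun. Math. Phys. **163**, 33 (1994).

[12] J. Harnad, A. R. Its, Commun. Math. Phys. **226**, 497 (2002); A. Borodin, P. Deift, Commun. Pure Appl. Math. **55**, 1160 (2002).

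[13] I. Dornic, arXiv:1810.06957.

[14] P. W. Anderson, Phys. Rev. Lett. **18**, 1049 (1967); M. Gebert, H. Küttler, P. Müller, P. Otte, J. Spectr. Theory **6**, 643 (2016).

[15] M. Kac, Duke Math. J. **21**, 501 (1954).

[16] G. Teschl, *Mathematical Methods in Quantum Mechanics*, Chapters 3 and 9.

[17] J. Cheeger, M. Gromov, M. Taylor, J. Differential Geom. **17**, 15 (1982).

---

# Supplementary Material

This supplement proves (I)–(IV). We set $\hbar=2m=\mu=1$, so that $p_e=1$ and $H=-\partial_x^2+V$. The eigenfunctions $\psi_j$ are real and normalized, with energies $E_j=k_j^2$. The spectrum is simple, so the occupied levels are those with $k_j\le1$. Constants $c,C>0$ do not depend on $N$ or on the trap.

Let $S=(\lambda,\infty)$ if $\gamma=1$, and $S=\{|p|>\lambda\}$ if $\gamma=2$. Define $B:\mathbb C^N\to L^2(S)$ by
$$
B(p,j)=\hat\psi_j(p)=\frac1{\sqrt{2\pi}}\int e^{-ipx}\psi_j(x)\,dx .
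$$
Integrating the squared Slater determinant gives $P_\gamma(\lambda)=\det(I-B^*B)$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a Hilbert–Schmidt operator with $\|X\|<1$, put
$$
D(X)=-\ln\mathrm{Det}[I-X^*X]=\sum_{r\ge1}\frac1r\,\mathrm{Tr}(X^*X)^r .
$$
Two facts will be used repeatedly. First, if the kernels satisfy $|X|\le Y$ pointwise, then $\|X\|\le\|Y\|$ and each term of $D(X)$ is at most the corresponding term of $D(Y)$. Second, if $\|X\|,\|Y\|\le\rho<1$, linear interpolation between $X^*X$ and $Y^*Y$ gives
$$
|D(X)-D(Y)|\le\frac{\mathrm{Tr}|X^*X-Y^*Y|}{1-\rho^2}\le\frac{\|X-Y\|_2\,(\|X\|_2+\|Y\|_2)}{1-\rho^2}. \tag{11}
$$

## A. The hard wall determinant and its asymptotics

**Reduction to a sech kernel.** Substitute $k^2=\lambda\tanh\xi$ and $p^2=\lambda\coth\xi'$, including the square roots of the Jacobians. Then $A_\lambda$ becomes
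$$
K(\xi',\xi)=\frac{(\tanh\xi\,\tanh\xi')^{1/4}}{2\pi\cosh(\xi-\xi')}\quad\text{on }L^2(0,\Xi),\qquad \Xi=\operatorname{artanh}(1/\lambda).
$$
Convolution with $1/(2\pi\cosh\xi)$ has symbol $1/(2\cosh(\pi\omega/2))$. Hence $\|A_\lambda\|\le\frac12$.

Let $A:L^2(0,1)\to L^2(S)$ have the kernel in (2), and set $\Lambda=\|A\|_2^2$. Then $A^*A=\gamma A_\lambda^*A_\lambda$, so
$$
\|A\|^2\le\tfrac12,\qquad D(A)=-\ln\mathcal T_\gamma,\qquad \Lambda\le D(A)\le2\Lambda .
$$
An error $o(\Lambda)$ is therefore a relative error $o(1)$ in $\ln\mathcal T_\gamma$.

**The two tails.** As $\lambda\to\infty$, we have $\Lambda=\gamma/(9\pi^2\lambda^3)+O(\lambda^{-5})$. This gives the first line of (7).

As $\lambda\to1$, we have $\Xi\sim-\frac12\ln(\lambda-1)$, and we argue as Kac did [15]. The quantity $\Xi^{-1}\mathrm{Tr}K^{2r}$ is at most the $2r$-fold convolution of $1/(2\pi\cosh\xi)$ evaluated at zero. Since $\tanh\xi\to1$, it tends to that value by dominated convergence. Summing over $r$, with $\sin\vartheta=\sqrt\gamma/2$, gives
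$$
\frac{\ln\mathcal T_\gamma}{\Xi}\to\frac1{\pi^2}\int_{\mathbb R}\ln\Big(1-\frac{\sin^2\vartheta}{\cosh^2x}\Big)dx=-\frac{2\vartheta^2}{\pi^2}.
$$
To evaluate the integral, differentiate it in $\vartheta$ and substitute $u=\tanh x$; the derivative is $-4\vartheta$. This proves (7). For $\gamma=1$ and $2$, we have $\vartheta=\pi/6$ and $\pi/4$.

## B. Eigenfunctions at forbidden momenta

Let $\psi$ be an eigenfunction of energy $E=k^2$, and suppose $\Delta=p^2-E>0$. Define
$$
J(p,x)=e^{-ipx}(\psi'+ip\psi),\qquad q(x)=\psi'^2+(E-V)\psi^2,\qquad Q=q(x_*).
$$
With Stieltjes differentials, the Schrödinger equation gives
$$
\partial_xJ=(\Delta+V)e^{-ipx}\psi,\qquad dq=-\psi^2\,dV,\qquad d\Big(\frac q{\Delta+V}\Big)=-\frac{|J|^2\,dV}{(\Delta+V)^2}. \tag{12}
$$

**The main inequality.** Write $\{V\le v\}=[x_-(v),x_+(v)]$, and let $\nu(dv)=\Delta\,dv/(\Delta+v)^2$. This is a probability measure on $(0,\infty)$.

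Divide the first identity in (12) by $\Delta+V$ and integrate by parts over $\mathbb R$. Integrate the third identity on each side of $x_*$. There are no terms at infinity, since $\psi$ and $\psi'$ decay there. Taking $v=V(x)$ as the variable, we find $B=B^++B^-$, where
$$
B^\pm=\frac{\pm1}{\sqrt{2\pi}\,\Delta}\int J(p,x_\pm(v))\,\nu(dv),\qquad \int|J(p,x_\pm(v))|^2\,\nu(dv)=Q. \tag{13}
$$
The Cauchy–Schwarz inequality now gives
$$
|B^\pm(p,j)|\le M(p,j):=\sqrt{\frac{Q_j}{2\pi}}\ \frac1{p^2-k_j^2}. \tag{14}
$$
For the box, take $x_\pm(v)$ to be its endpoints. Then (13) holds by direct integration, and (14) is an equality.

**Pointwise bounds.** Integrating the third identity in (12) from $x$ to the infinity on its side of $x_*$ shows that $q\ge0$. By the second, $q$ decreases away from $x_*$. Where $V<E$, the ratio $q/(E-V)$ increases away from $x_*$, since its differential is $\psi'^2dV/(E-V)^2$. Where $V\ge E$, the function $|\psi|$ is convex and decays, so $|\psi'|$ decreases outwards. Therefore, everywhere,
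$$
(1-V/E)\,Q\le q\le Q,\qquad \psi'^2\le Q,\qquad |V-E|\,\psi^2\le Q. \tag{15}
$$

**Sums over levels.** For every $x$ and every $s>0$,
$$
\sum_{k_j\le s}\psi_j(x)^2\le s,\qquad\sum_{k_j\le s}\psi_j'(x)^2\le2s^3,\qquad\sum_{k_j\le s}Q_j\le3s^3. \tag{16}
$$
To see this, let $u$ be a real unit vector in the span of these levels. Then $\|u'\|\le s$ and $\|Hu\|\le s^2$, so $u(x)^2\le\|u\|\|u'\|\le s$.

For the derivative, changes of sign of $u$ and of $x$ let us assume $u(x)\ge0$ and $u'(x)>0$. From $x$ to the next zero of $u'$ we have $Vuu'\ge0$, hence $(u'^2)'\ge-2u'Hu$. Integration gives $u'(x)^2\le2s^3$. Maximizing over $u$ proves the first two bounds. The third follows by taking $x=x_*$.

## C. Local Weyl law

We claim that
$$
\sum_{k_j\in I}Q_j=(1+o(1))\,\frac2\pi\int_Ik^2\,dk, \tag{17}
$$
uniformly over intervals $I$ in a fixed compact subset of $(0,\infty)$ with $|I|/\varepsilon\to\infty$. For the box this is explicit, since $k_j=j/N$ and $Q_j=2k_j^2/(\pi N)$.

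**Weyl functions.** In general, choose the origin so that $V\le\varepsilon$ on $|x|\le1/(2\varepsilon)$. Let $z=\kappa^2$, where $\mathrm{Im}\,\kappa>0$ and $\kappa$ stays in a compact subset of $\{\mathrm{Re}\,\kappa>0\}$. Let $u_\pm$ solve $Hu=zu$ and decay at $\pm\infty$. The functions $m_\pm=\pm u_\pm'/u_\pm$ have positive imaginary part. Hence $w=(m_+-i\kappa)/(m_++i\kappa)$ is uniformly bounded. It satisfies
$$
(e^{2i\kappa x}w)'=e^{2i\kappa x}\,\frac{V(1-w)^2}{2i\kappa}.
$$
Integrating over $[0,1/(2\varepsilon)]$ gives $w(0)=O(\varepsilon/\mathrm{Im}\,\kappa)$. The left side is treated in the same way. So $m_\pm(0)=i\kappa+o(1)$ when $\mathrm{Im}\,\kappa/\varepsilon\to\infty$.

We use two standard facts [16]. The Herglotz functions $-1/(m_++m_-)$ and $m_+m_-/(m_++m_-)$, taken at $x=0$, have representing measures $\sum_j\psi_j(0)^2\delta_{E_j}$ and $\sum_j\psi_j'(0)^2\delta_{E_j}$. Pointwise convergence of Herglotz functions implies vague convergence of their measures.

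By subdividing $I$ and passing to subsequences, we may assume that $I$ shrinks to a point $k>0$. Rescale $z$ by $|I|$ around the corresponding energy interval. The two functions then tend to the constants $i/2k$ and $ik/2$. Thus the two measures give $I$ the masses $|I|/\pi$ and $k^2|I|/\pi$, up to factors $1+o(1)$. By (15), $Q_j=(1+O(\varepsilon))(\psi_j'(0)^2+E_j\psi_j(0)^2)$. This proves (17).

**Comparison of $M$ with $A$.** From here through Section E, $\delta$ is bounded and $\delta/\varepsilon\to\infty$. Fix a small $\eta>0$ and cut $[\eta,1]$ into intervals of length comparable to $\eta\delta$. On each of them, $p^2-k^2$ varies by a factor $1+O(\eta)$, uniformly in $p\in S$, and (17) applies.

By (16), the levels $k_j<\eta$ contribute $O(\eta^3/(pp')^2)$ to $MM^*(p,p')$. On the other hand, $AA^*(p,p')\ge c/(pp')^2$. Since $\eta$ is arbitrary,
$$
MM^*(p,p')=(1+o(1))\,AA^*(p,p')\quad\text{uniformly on }S\times S.
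$$
Both kernels are positive, so
$$
\|M\|^2\le\tfrac12+o(1),\qquad\|M\|_2^2=(1+o(1))\Lambda,\qquad D(M)=D(A)+o(\Lambda). \tag{18}
$$

## D. Decoupling of the walls and proof of the speed limit

Let $X$ and $Y$ be obtained from $B^+$ and $B^-$ by keeping only $v>\varepsilon$ in (13). Since $\nu(0,\varepsilon)\le\varepsilon/\delta$, Cauchy–Schwarz gives
$$
|X|,\ |Y|\le M,\qquad|B^+-X|,\ |B^--Y|\le\sqrt{\varepsilon/\delta}\;M. \tag{19}
$$
Below we write $x=x_-(v)$ and $x'=x_+(v')$ with $v,v'>\varepsilon$. Thus $x'-x\ge1/\varepsilon$.

**Integration over momenta.** The entry $(Y^*X)(j,l)$ is $-1/2\pi$ times the integral over $v,v'$ of
$$
\int_Se^{-ip(x'-x)}F(p)\,dp,\qquad F(p)=\frac{(\psi_j'-ip\psi_j)(x)\;(\psi_l'+ip\psi_l)(x')}{(p^2-E_j+v)^2\,(p^2-E_l+v')^2}.
$$
Logarithmic differentiation gives $|F'|\le C|F|/\delta$ on $S$. One integration by parts therefore bounds the $p$ integral by $2\varepsilon\int_S|F'|\le C(\varepsilon/\delta)\int_S|F|$. Integrating in $v,v'$ and using (13) yields
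$$
|Y^*X|\le C\,\frac\varepsilon\delta\,M^*M\quad\text{entrywise}. \tag{20}
$$

**Summation over levels.** For real $k$, put $\Delta(p,k)=p^2-1+|1-k^2|$. This equals $p^2-k^2$ on the occupied levels. Set
$$
G(k)=(\Delta(p,k)+v)^{-2}(\Delta(p',k)+v')^{-2},\qquad g=\mathbf 1_{[-1,1]}\,G .
$$
Then $(YX^*)(p,p')$ is $-1/2\pi$ times the integral over $v,v'$ of
$$
\sum_{j\ge1}g(k_j)\,J_j(p,x)\,\overline{J_j(p',x')}. \tag{21}
$$

Fix an even Schwartz function $\chi$ with integral 1 and Fourier transform supported in $(-1,1)$. Let $\tilde g$ be the convolution of $g$ with $\varepsilon^{-1}\chi(\cdot/\varepsilon)$. By finite propagation speed, the kernel of $\cos(t\sqrt H)$ is supported in $|x-x'|\le|t|$. As in [17], it follows that the kernel of $\tilde g(\sqrt H)$ vanishes near $(x,x')$. By (16), its eigenfunction expansion can be differentiated once in each variable. So we may replace $g$ by $g-\tilde g$ in (21).

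We have $|\partial_k\Delta|\le C\Delta/\delta$ and $\Delta(p,k)\le C(1+|s|/\delta)^2\Delta(p,k+s)$. These give
$$
|G(k+s)-G(k)|\le C\,\frac{|s|}\delta\Big(1+\frac{|s|}\delta\Big)^8G(k).
$$
Including the jump of $g$, we obtain for $k\ge0$
$$
|g-\tilde g|\le\theta\,G,\qquad\theta(k)=C\Big[\frac\varepsilon\delta+\min\Big(1,\frac\varepsilon{|1-k|}\Big)\Big].
$$

For every level, occupied or not, apply (13) at the momentum $\tilde p$ defined by $\tilde p^2=E_j+\Delta(p,k_j)\ge p^2$. Since $|J_j(p,\cdot)|\le|J_j(\tilde p,\cdot)|$, the integrals over $v,v'$ give
$$
|(YX^*)(p,p')|\le\sum_{j\ge1}\frac{\theta(k_j)\,Q_j}{\Delta(p,k_j)\Delta(p',k_j)}\le o(1)\int_0^\infty\frac{(1+k)^2\,dk}{\Delta(p,k)\Delta(p',k)} .
$$
For the last step, cut $[0,\infty)$ into $[0,\frac12]$, pieces of $[\frac12,2]$ of length comparable to $\delta$, and dyadic intervals beyond 2. On each piece $\Delta$ varies by a bounded factor, and (16) or (17) bounds $\sum Q_j$ by $C\int(1+k)^2dk$. Also $\theta=o(1)$ outside the window $|k-1|\le\sqrt{\varepsilon\delta}$. Inside that window, $\sum Q_j=o(\delta)$ by (17).

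Finally,
$$
\frac{1+k}{\Delta(p,k)}\le\frac2{|p|-1+|1-k|},
$$
and the right side is the kernel of a bounded operator by Hilbert's inequality. Hence
$$
\|YX^*\|\to0. \tag{22}
$$

**Factorization.** Put $Z=X+Y$. By (20) and (22),
$$
(Z^*Z)^2=(X^*X)^2+(Y^*Y)^2+o(1)
$$
in operator norm. With (18), this gives $\|Z\|^4\le\frac12+o(1)$.

Expand $\mathrm{Tr}(Z^*Z)^r$ in $X$ and $Y$. For $r=1$, the mixed terms are $o(\Lambda)$ by (20). For $r\ge2$, each mixed term contains an adjacent mixed pair of factors, whose product has norm $o(1)$. Two of the remaining factors have Hilbert–Schmidt norm $O(\sqrt\Lambda)$, so this term is also $o(\Lambda)$. The norm bounds dominate the sum over $r$ by $\Lambda$ times a geometric series. Using (19) and (11), we conclude that
$$
-\ln P_\gamma(\lambda)=D(B^+)+D(B^-)+o(\Lambda). \tag{23}
$$
By (14) and (18), $D(B^\pm)\le D(M)=D(A)+o(\Lambda)$. This proves (I).

## E. The cases of equality

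We treat the right wall; the left one follows by reflection. Put $a=x_+(1)$ and
$$
r_j(p)=e^{ipa}\,\frac{B^+(p,j)}{M(p,j)},\qquad|r_j|\le1,\qquad r_j(-p)=\overline{r_j(p)}.
$$
Multiplying a kernel by a phase that depends only on $p$, or only on $j$, does not change $D$.

**Condition (4) is sufficient.** Fix $\lambda>1$, and restrict first to $k_j\ge\eta$ and $|p|\le1/\eta$. The measures $\nu$ are then tight on $(0,\infty)$. For fixed $v<1<v'$, the interval $[x_+(v),x_+(v')]$ contains $a$ and its length tends to zero.

By (15), $|\psi'|\le\sqrt Q$, and $|\psi(x_+(v''))|\le\sqrt{Q/(v''-1)}$ for arbitrarily large fixed $v''$. So $\psi=o(\sqrt Q)$ on the interval. The Schrödinger equation then shows that $\psi'$ varies by $o(\sqrt Q)$ there. Taking $v$ small in the first bound of (15) gives $|\psi'(a)|=(1+o(1))\sqrt Q$.

Now (13) gives $r_j(p)=\operatorname{sgn}\psi_j'(a)+o(1)$. The excluded values of $(p,j)$ carry a fraction of $\|M\|_2^2$ that vanishes with $\eta$. By (11), $D(B^+)=D(M)+o(1)$, and (23) gives $P_\gamma\to\mathcal T_\gamma^2$.

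**Condition (4) is necessary.** Suppose (4) fails. After taking a subsequence and reflecting if necessary, $x_+(v_2)-x_+(v_1)\ge d>0$ for some fixed $0<v_1<v_2$.

Work in $L^2(\lambda,\lambda+1)$. The function $J_v=J(\cdot,x_+(v))$ lies in the plane spanned by $e^{-ipx}$ and $pe^{-ipx}$, with $x=x_+(v)$. The angle between two such planes depends continuously on $x-x'$. It is positive for $x\ne x'$ by linear independence, and tends to $\pi/2$ at large separation by the Riemann–Lebesgue lemma. So it is bounded below for $|x-x'|\ge d$.

Thus $\|J_v\|\le C\|J_v-J_{v'}\|$ when $v<v_1$ and $v'>v_2$. With $\langle J\rangle=\int J_v\,\nu(dv)$, it follows that
$$
\|\langle J\rangle\|^2\le C\big(\|J_v-\langle J\rangle\|^2+\|J_{v'}-\langle J\rangle\|^2\big).
$$
Average over $v\in(0,v_1)$ and $v'\in(v_2,v_2+1)$, where the density of $\nu$ is bounded below. By (13), the variance of $J_v(p)$ under $\nu$ is $Q-|\langle J\rangle(p)|^2$. Hence $\|\langle J\rangle\|^2\le C(Q-\|\langle J\rangle\|^2)$, so
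$$
\|\langle J\rangle\|^2\le(1-c)\,Q
$$
for every occupied level. Since $\sum_{j\le N}Q_j\to2/(3\pi)$, we get $\|B^+\|_2^2\le\|M\|_2^2-c'$ with $c'>0$. The other terms of $D(B^+)$ are at most those of $D(M)$. By (23), $\liminf P_\gamma\ge e^{c'}\mathcal T_\gamma^2$ along the subsequence. This proves the equivalence in (II).

**Walls with integrable tails.** Assume (9), with $\delta\to0$, so that $\Lambda\to\infty$. We have
$$
a-x_+(v)\le\varphi(v),\qquad\lim_{v\to0}v\varphi(v)=0,\qquad\int_{x_*}^{x_+(\eta)}V\,dx\le\int_0^\eta\varphi .
$$
For a level with $k=k_j$ near 1, put $\beta_j=e^{ika}J(k,x_*)/\sqrt Q$. This has modulus 1. Since $\partial_xJ(k,x)=Ve^{-ikx}\psi$, the bounds (15) give, for small $\eta$,
$$
e^{ika}J(k,x)=\sqrt Q\,\Big(\beta_j+O\Big(\int_0^\eta\varphi\Big)\Big),\qquad x_*\le x\le x_+(\eta). \tag{24}
$$

Take $p>1$ with $\Delta=p^2-k^2$ small, and fix a large $s$. If $x=x_+(v)$ with $\Delta/s\le v\le s\Delta$, then $(p-k)(a-x)\le\Delta\varphi(\Delta/s)$. This tends to zero with $\Delta$, so $e^{ipa}J(p,x)=e^{ika}J(k,x)+o(\sqrt Q)$. The other values of $v$ have $\nu$-mass $O(1/s)$ and contribute $O(s^{-1/2})$ to $r_j(p)$. Therefore $r_j(p)-\beta_j\to0$ as $\Delta\to0$, uniformly in the trap.

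Next we show that $\beta_j=\pm\beta_N+o(1)$ as $k_j\to1$, again uniformly. For the box this is immediate. Otherwise, let $u_E$ be the solution at energy $E<1$ that decays at $+\infty$. Since $V\ge1$ beyond $a$,
$$
0\le\frac d{dE}\frac{u_E'(a)}{u_E(a)}=\int_a^\infty\frac{u_E(x)^2}{u_E(a)^2}\,dx\le\frac1{2\sqrt{1-E}}.
$$
So the line spanned by $(u_E(a),u_E'(a))$ is equicontinuous in $E\le1$. The same holds at $x_+(\eta)$, because the intervening interval has length at most $\varphi(\eta)$ and $0\le V\le1$ on it. Applying (24) at $x_+(\eta)$ and letting $\eta\to0$ proves the claim.

Thus, when $|p|$ and $k_j$ are near 1, $r_j(p)$ is close to a sign depending on $j$, times $\beta_N$ for $p>0$ and $\overline{\beta_N}$ for $p<0$. Outside any fixed neighbourhood of $|p|=k=1$, the contribution to $\|M\|_2^2$ is $O(1)=o(\Lambda)$, by (16). Hence $D(B^\pm)=D(M)+o(\Lambda)$ by (11). Together with (23) and (7), this gives equality in (8).

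## F. Convex traps, power laws and the box

**Convex traps.** The $N-1$ zeros of $\psi_N$ lie in $\{V\le1\}$. By Sturm comparison they are at least $\pi$ apart, so $\ell(1)\ge\pi(N-2)$. Convexity gives $\ell(v)\ge v\ell(1)$ for $v\le1$. Hence $\varepsilon=O(N^{-1/2})$, uniformly over convex traps. Equation (5) now follows from (I) and (II).

**Power laws.** Dirichlet bracketing on $\{V\le\frac12\}$ gives $\ell(\frac12)\le\sqrt2\,\pi(N+1)$. So $\ell(1)$ is comparable to $N$ for every convex trap. For $gx^{2n}$ we have $\ell(v)=\ell(1)v^{1/2n}$. Condition (4) is therefore equivalent to $N/n\to0$. If $n\ge cN$, then (9) holds with $\varphi(v)=C\ln(1/v)$.

**The box at $\lambda=1$.** The box is $(0,\pi N)$, with $k_j=j/N$. Let $\Pi$ be the projection on $|p|\le1$. We first show that $\|\Pi u\|\ge c$ for every unit vector $u=\sum_{j\le N}c_j\psi_j$.

Suppose $c_N=0$. Extend the sine series of $u$ to $\mathbb R$, and multiply it by $\sin y/y$, where $y=x/N-\pi/2$. The resulting function $f$ has Fourier support in $[-1,1]$ and satisfies $\|f\|\le C$. Since $\sin y/y\ge2/\pi$ on the box,
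$$
2/\pi\le\langle f,u\rangle=\langle f,\Pi u\rangle\le C\|\Pi u\|.
$$

In general, suppose $\|\Pi u\|\to0$ along a sequence. The entire functions $N^{-1/2}\hat u(\pm(1+z/N))$ are bounded by $e^{\pi|\mathrm{Im}\,z|}$ and tend to zero in $L^2(-1,0)$. By Montel's theorem they tend to zero at $z=0$. The difference of these two values is a fixed nonzero multiple of $c_N$. So $c_N\to0$, which contradicts the previous case.

Thus $\|B\|^2\le1-c^2$ even at $\lambda=1$. By (14) and the bound $|\hat\psi_j|^2\le N/2$, the momentum density at $|p|>1$ is at most $CN/(1+N(|p|-1))$. Take $\delta=(\ln N)/N$. The mean number of fermions with $1<|p|<1+\delta$ is then $O(\ln\ln N)$. The first inequality in (11) gives
$$
\ln P_\gamma(1)=\ln P_\gamma(1+\delta)+O(\ln\ln N).
$$
Since the box gives equality in (8), this proves (10).

## G. Differential equation for $\mathcal T_\gamma$ and Painlevé VI

**An integrable kernel.** Take $k^2/\lambda^2$ and $p^2/\lambda^2$ as variables. They range over $(0,a)$ and $(b,\infty)$, with $a=t$ and $b=1$. For now keep $a<b$ arbitrary. On the union of these intervals, define
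$$
L(x,y)=\frac{f(x)g(y)-g(x)f(y)}{x-y},\qquad f=\alpha\,x^{-1/4}\mathbf 1_{x\ge b},\qquad g=\alpha\,x^{1/4}\mathbf 1_{x\le a},
$$
where $\alpha^2=\sqrt\gamma/(2\pi)$. The diagonal blocks of $L$ vanish, and its off-diagonal blocks are $\sqrt\gamma A_\lambda$ and its adjoint. Hence the kernel is nonnegative, $\|L\|<1$, and
$$
\ln\mathcal T_\gamma=-\sum_{s\ge1}\frac{\mathrm{Tr}\,L^{2s}}{2s}.
$$
This depends only on $a/b$.

Put $R=\sum_{s\ge1}L^s$, $F=\sum_{s\ge0}L^sf$ and $G=\sum_{s\ge0}L^sg$. Although $f\notin L^2$, the function $Lf$ is bounded and supported in $(0,a)$, so all three series converge. Writing $x-y$ as a telescoping sum inside $L^s(x,y)$ gives
$$
R(x,y)=\frac{F(x)G(y)-G(x)F(y)}{x-y}. \tag{25}
$$

**Derivation of the equations.** Subscripts $a,b$ denote values at the endpoints. Differentiating the integration limits gives
$$
\partial_aF(x)=R(x,a)F_a,\qquad\partial_bF(x)=-R(x,b)F_b,
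$$
and likewise for $G$. In the same way, with $r=R(a,b)$,
$$
\partial_a\ln\mathcal T_\gamma=-R(a,a),\qquad\partial_b\ln\mathcal T_\gamma=R(b,b),\qquad\partial_aR(b,b)=r^2 .
$$
The function $F$ is homogeneous of degree $-\frac14$ in $(x,a,b)$. Euler's identity gives
$$
x\,\partial_xF=-\tfrac14F-aR(x,a)F_a+bR(x,b)F_b. \tag{26}
$$
The same identity holds for $G$, with $+\frac14$ in place of $-\frac14$.

Now set $a=t$ and $b=1$, and let primes denote $d/dt$. We obtain
$$
tF_a'=-\tfrac14F_a+rF_b,\qquad tG_a'=\tfrac14G_a+rG_b,\qquad F_b'=rF_a,\qquad G_b'=rG_a. \tag{27}
$$
By (25), the quantity $w=F_bG_a-G_bF_a$ equals $(1-t)r$.

Let $\Omega=-t(\ln\mathcal T_\gamma)'=tR(a,a)=R(b,b)$. Evaluating (25) on the diagonal with the help of (26) gives
$$
\Omega=rw-\tfrac12F_aG_a=t\,rw-\tfrac12F_bG_b,\qquad\Omega'=r^2.
$$
So $\sigma=(1-t)\Omega$ satisfies
$$
\sigma'=\tfrac12F_aG_a,\qquad t\sigma'-\sigma=\tfrac12F_bG_b,\qquad\sigma+(1-t)\sigma'=w^2. \tag{28}
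$$

**The sigma form.** By (27), $4tw'=F_bG_a+G_bF_a$. Squaring and using (28),
$$
(4tw')^2=w^2+16\,\sigma'(t\sigma'-\sigma).
$$
Differentiating the last identity in (28) gives $(1-t)\sigma''=2ww'$. Eliminating $w$, we arrive at
$$
4\,[t(1-t)\sigma'']^2=\big[\sigma+(1-t)\sigma'\big]\big[\sigma+(1-t)\sigma'+16\,\sigma'(t\sigma'-\sigma)\big]. \tag{29}
$$
Put $h=\sigma-t/16$ and $U=\sigma'/16+h'(th'-h)$. Multiplying (29) by $h'/4$ gives
$$
h'\,[t(1-t)h'']^2=4U(\sigma'^2-U)=\sigma'^4-(2U-\sigma'^2)^2 .
$$
Since $\sigma'=h'+\frac1{16}$ and $2U-\sigma'^2=2h'(th'-h)-h'^2+\frac1{256}$, this is (6). Together with Section A, it proves (III).
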